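\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\selfucb}{\mathrm{selfUCB}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\obj}{obj}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\hol}{hol}

\title{Combinatorial Bandit Allocation with Regret\\ Linear in the Number of Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A patrol planner repeatedly divides a budget among $N$ locations, giving each one of $J$ effort levels, and must learn what the effort yields. Xu, Biswas, Fang and Tambe proposed RankedCUCB for a weighted version of this problem. When outcomes at different locations may be correlated, general semi-bandit theory gives regret $O(N^2J\ln T/\Delta)$, where $\Delta$ is the smallest positive gap. We show that a factor of $N$ can be removed, up to logarithms.
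(1)~For equally spaced effort levels we prove that RankedCUCB with weights $\Gamma$ has regret $O(J\|\Gamma\|_2^2\ln^2(2\min\{N,J\})\ln T/\Delta+J\|\Gamma\|_1)$, at every horizon, under arbitrary correlation, and with any number of optimal actions.
(2)~We derive this from a new stability theorem for the multiple-choice knapsack problem, proved by additive combinatorics.
(3)~We show that the coefficient of $\ln T$ is optimal up to the squared logarithm, and that the order $N^2J/\Delta$ is unavoidable for some unequally spaced levels. Our lower bound also shows that the originally stated rate $O(J\ln T/N+NJ)$ needs correction.
\end{abstract}

\section{Introduction}

Rangers in a protected area have a limited number of patrol hours, and they learn where snares are set only by patrolling. \citet{xu2022} model this task as a combinatorial bandit. They show that priorities among species can be encoded by one known weight $\Gamma_i\le1$ for each of the $N$ locations, and their main theorem states that the resulting algorithm, RankedCUCB, has cumulative regret $O(J\ln T/N+NJ)$ with $J$ effort levels, suppressing the dependence on the gaps.

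A park may have many locations, so the dependence on $N$ matters. The stated dependence cannot hold: Section~\ref{sec:lower} shows that the coefficient of $\ln T$ must grow with $N$. The appropriate benchmark is the bound $O(N^2J\ln T/\Delta)$ of \citet{kveton2015}, in which each of the $NJ$ arms costs $N\ln T/\Delta$. For budget allocation specifically, \citet{zuo2021} have the same bound with the budget in place of this last factor $N$. The factor is necessary for general action sets. It is known to disappear for matroids \citep{kveton2014}, and to become logarithmic, for other algorithms, when outcomes are independent \citep{degenne2016,zhang2024}. But effort allocations do not form a matroid, and weather or a single group of poachers can affect many locations at once.

We show that the arithmetic of the budget constraint is by itself enough to make the factor polylogarithmic. Write $M=\min\{N,J\}$. Our contributions are the following.
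\begin{enumerate}
\item For equally spaced levels, RankedCUCB has regret
\[
O\!\left(\frac{J\|\Gamma\|_2^2\ln^2(2M)}{\Delta}\ln T+J\|\Gamma\|_1\right)
\]
(Theorem~\ref{thm:regret}). Since $\|\Gamma\|_2^2\le\|\Gamma\|_1\le N$, both terms are linear in $N$ for fixed $J$. We assume neither independence, nor concavity, nor a unique optimum.
\item We prove that the gap of every allocation can be charged to its individual arms, with only a few levels at each location receiving a small charge (Theorem~\ref{thm:cert}). This is a deterministic statement about knapsack problems with arbitrary profits.
\item We prove a lower bound of order $J\|\Gamma\|_2^2\ln T/\Delta$ for every weight vector. We also give unequally spaced levels that force regret of order $N^2J\ln T/\Delta$, so the spacing assumption cannot simply be dropped (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Problem formulation}

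There are $N$ locations, a set $\Psi$ of $J\ge2$ effort levels, and a budget $B$. An \emph{action} is a vector $a\in\Psi^N$ with $\sum_i a_i\le B$, and an \emph{arm} is a pair $(i,j)\in[N]\times\Psi$. Location $i$ has an unknown mean reward $\mu_i:\Psi\to[0,1]$, which is nondecreasing and $L$-Lipschitz. In round $t$ the planner chooses an action $a^t$ and observes $X^t_1,\dots,X^t_N\in[0,1]$. Given the past and $a^t$, the mean of $X^t_i$ is $\mu_i(a^t_i)$. Nothing else is assumed about the joint distribution.

The objective is
\[
\obj(a)=\sum_{i=1}^N\rho_i(a_i),\qquad \rho_i(j)=\Gamma_i\mu_i(j).
\]
The ranked-prioritization weights of \citet{xu2022} are at most $1$, and their analysis sets aside locations whose weight is not positive. Accordingly we allow any known $\Gamma\in(0,1]^N$.

Let $\gap(a)=\max_{a'}\obj(a')-\obj(a)$, and let $\Delta$ be the smallest positive gap. (If there is none, the regret is zero.) We study the expected cumulative regret
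\[
\Reg_T=\E\sum_{t=1}^T\gap(a^t),\qquad T\ge2 .
\]
The levels are \emph{equally spaced} if $\Psi$ is an arithmetic progression, as when effort is counted in whole hours. In that case we change units so that $\Psi=\{0,\dots,J-1\}$ and $B$ is an integer with $0\le B\le N(J-1)$.

\section{Approach}

\subsection{The RankedCUCB algorithm}

Suppose that arm $(i,j)$ has been pulled $n=n_t(i,j)\ge1$ times before round $t$, with empirical mean $\hat\mu_t(i,j)$. Put
\[
\selfucb_t(i,j)=\Gamma_i\hat\mu_t(i,j)+\rad_i(n),\qquad \rad_i(n)=\Gamma_i\sqrt{\frac{3\ln T}{2n}} .
\]
The original description leaves the case $n=0$ open; there we use the trivial bound $\selfucb_t(i,j)=\Gamma_i$. RankedCUCB plays an action maximizing $\sum_i\ucb_t(i,a_i)$, where
\[
\ucb_t(i,j)=\min_{k\in\Psi}\bigl\{\selfucb_t(i,k)+L\max\{0,j-k\}\bigr\}.
\]
The weights stay fixed over time, as they do in the regret analysis of \citet{xu2022}. For equally spaced levels, dynamic programming finds the action in $O(N^2J^2)$ operations.

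\subsection{Charging gaps to arms}

The usual analysis divides the gap of an action equally among its $N$ arms. We look for a better division.

\begin{definition}
A \emph{certificate} is a family of positive numbers $g_{ij}$, one for each arm, such that for every action $a$ there is an optimal action $o$ with
\[
\sum_{i:\,a_i\ne o_i}g_{i,a_i}\le\gap(a).
\]
\end{definition}

The constant family $g_{ij}=\Delta/N$ is always a certificate. Some arms really need a charge this small, because an action with gap $\Delta$ may differ from the optimum everywhere. We will show that few levels at a location can be of this kind. The reason is that many interchangeable levels produce a long arithmetic progression of achievable total efforts. Such a progression lets us cut a large change of action into many changes that each respect the budget, and each of these costs at least $\Delta$. Certificates appear only in the analysis.

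\section{Regret analysis}

\subsection{Convergence of estimates}

We first reduce the regret to a property of the offline problem.

\begin{restatable}{lemma}{lemReduce}\label{lem:reduce}
For every level set $\Psi$ and every certificate $g$, RankedCUCB satisfies
\[
\Reg_T\le24\ln T\sum_{i=1}^N\Gamma_i^2\sum_{j\in\Psi}\frac1{g_{ij}}+6J\|\Gamma\|_1 .
\]
\end{restatable}
\begin{proof}[Proof sketch]
Optimism bounds the gap from above by a sum of confidence radii, and the certificate bounds it from below by a sum of charges. As in \citet{wang2017}, we subtract the second bound from twice the first, so an arm stops contributing once its radius is below $g_{ij}/4$. See Appendix~\ref{app:reduce} for the full proof.
\end{proof}

\subsection{Constructing a certificate}

\begin{restatable}{theorem}{thmCert}\label{thm:cert}
There is an absolute constant $C_0$ with the following property. For equally spaced levels, every budget and arbitrary functions $\rho_i:\Psi\to\mathbb{R}$ with smallest positive gap $\Delta$, there is a certificate with
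\[
\sum_{j\in\Psi}\frac1{g_{ij}}\le\frac{C_0J\ln^2(2M)}{\Delta}\qquad\text{for every }i\in[N].
\]
\end{restatable}
\begin{proof}[Proof sketch]
Integer sets of diameter at most $J$ and total size a large multiple of $J$ have a long progression in their sum (Lemma~\ref{lem:ap}). This gives a rounding procedure: a vector that misses the budget by $O(J)$ can be repaired on a set of locations that together have only $O(J)$ alternative levels (Lemma~\ref{lem:round}). We give each arm a weight that counts its alternatives and apply the procedure twice. The first application shows that, outside a set of weight $O(J)$, the Lagrangian cost of an action $a$ is at most $\gap(a)$. The second shows that the nearest optimum differs from $a$ on a set of weight $O(J\gap(a)/\Delta)$. Finally, few levels have small weight. See Appendices~\ref{app:ap}--\ref{app:cert} for the full proof.
\end{proof}

\subsection{Achieving regret linear in the number of locations}

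\begin{theorem}\label{thm:regret}
There is an absolute constant $C$ such that, for equally spaced levels and every $T\ge2$, RankedCUCB satisfies
\[
\Reg_T\le\min\bigl\{24N,\;C\ln^2(2M)\bigr\}\,\frac{J\|\Gamma\|_2^2\ln T}{\Delta}+6J\|\Gamma\|_1 .
\]
The bound with $24N$ in place of the minimum holds for every level set.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduce} to $g_{ij}=\Delta/N$ and to the certificate of Theorem~\ref{thm:cert}, and take $C=24C_0$.
\end{proof}

We have not optimized $C$, and the value that our proof gives is very large. The gain is in the order of growth.

\subsection{Lower bounds}\label{sec:lower}

Fix $N,\Psi,B,\Gamma$ and $L>0$. An algorithm, which may know $T$, is \emph{consistent} if $\Reg_T=o(T^\alpha)$ for every $\alpha>0$ on every instance with these parameters. RankedCUCB is consistent by Theorem~\ref{thm:regret}.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
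Let $N\ge2$ and $L>0$.
\begin{enumerate}
\item[(a)] Let $J\ge3$, $\Psi=\{0,\dots,J-1\}$, $\Gamma\in(0,1]^N$ and $0<\Delta\le\min\{1/(8J),L/4\}\min_i\Gamma_i$. There are a budget and an instance with smallest positive gap $\Delta$ and independent Bernoulli outcomes on which every consistent algorithm has
\[
\liminf_{T\to\infty}\frac{\Reg_T}{\ln T}\ge\frac{J\|\Gamma\|_2^2}{48\Delta}.
\]
\item[(b)] Let $J\ge4$ be even and $\Gamma_i=1$ for all $i$. There are a set of $J$ integer levels and a budget such that, for all sufficiently small $\Delta$, some instance with smallest positive gap $\Delta$ forces every consistent algorithm to have
\[
\liminf_{T\to\infty}\frac{\Reg_T}{\ln T}\ge\frac{N^2J}{400\Delta}.
\]
\end{enumerate}
\end{restatable}
\begin{proof}[Proof sketch]
In both parts the weighted rewards are nearly linear with a common slope. In (a), every arm must be tested separately. In (b), the levels are built from powers of $N$, so that different ways of spending the whole budget cannot be mixed. This embeds the disjoint-paths instance of \citet{kveton2015}. See Appendix~\ref{app:lower} for the full proof.
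\end{proof}

With unit weights, part (a) allows $J$ and $\Delta$ to stay fixed as $N$ grows. It therefore rules out the rate $O(J\ln T/N+NJ)$, even with a hidden constant depending on $\Delta$. The discrepancy comes from the sampling threshold $\tau_t$ in the proof of \citet{xu2022}. It has $N^2$ in the denominator, whereas making a sum of $N$ confidence radii smaller than the gap requires $N^2$ in the numerator.

\section{Generalizability to other settings}

\paragraph{Rewards without shape constraints}
Monotonicity and the Lipschitz condition are used in the upper bound only to justify the minimum over $k$ in $\ucb_t$. If the algorithm uses $\selfucb_t$ directly, Theorem~\ref{thm:regret} holds for arbitrary means. This covers the discrete resource allocation model of \citet{zuo2021} with exact optimization.

\paragraph{Location-specific levels}
The proofs never require that all of $0,\dots,J-1$ be available at a location. Theorems~\ref{thm:cert} and~\ref{thm:regret} thus remain true when each location has its own subset of these levels, for example because travel time imposes a minimum useful effort.

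\section{Related work}

\paragraph{Combinatorial semi-bandits}
RankedCUCB descends from CUCB \citep{chen2016} and LIZARD \citep{xu2021}. For $d$ arms and actions of size $m$, \citet{kveton2015} prove the bound $O(md\ln T/\Delta)$ and show that it is tight for some action sets. \citet{kveton2014} remove the factor $m$ for matroids by an exchange argument, whose role is played here by Theorem~\ref{thm:cert}. UCB analyses for allocation and knapsack constraints, with a leading coefficient that grows with the budget, are given by \citet{zuo2021} and \citet{begunov2026}. For independent outcomes, \citet{degenne2016} obtain the leading term $O(d\ln^2m\ln T/\Delta)$ and \citet{zhang2024} obtain $O(d\ln m\ln T/\Delta)$. In our setting $d=NJ$ and $m=N$. Our leading term needs no independence. Even under independence it is of smaller order than both when $\ln^2J=o(\ln N)$, although it can exceed the second by one logarithmic factor.

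\paragraph{Proximity and sumsets}
Proximity theorems bound the distance between an optimal integer solution and a fractional or greedy one \citep{eisenbrand2020,polak2021}; \citet{pawlewicz2026} treats the multiple-choice knapsack problem. The idea of sharpening such exchange arguments with progressions in subset sums comes from work on fast knapsack algorithms, including \citet{chen2024}, \citet{bringmann2024} and \citet{jin2024}. Theorem~\ref{thm:cert} differs in that it controls every feasible solution in terms of its gap, with one system of weights.

Lemma~\ref{lem:ap} is a variant, for summands of unequal sizes, of theorems of \citet{sarkozy1989}, \citet{szemeredi2006} and \citet{lev2010}. Its proof combines known devices: removing near-common divisors \citep{alon1988}, random splitting and growth through residue classes \citep{conlon2021}, and adding two dense sumsets by the box principle \citep{lev2010}.

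\section{Conclusion}

For equally spaced effort levels, the worst-case coefficient of $\ln T$ in weighted bandit allocation is $J\|\Gamma\|_2^2/\Delta$ for small $\Delta$, up to a factor $O(\ln^2(2M))$. RankedCUCB attains this under any correlation between locations. For general levels and unit weights the answer is instead $\Theta(N^2J/\Delta)$. Whether the remaining squared logarithm can be removed is open.

\begin{thebibliography}{99}
\small
\bibitem[Alon and Freiman(1988)]{alon1988} N.~Alon and G.~Freiman. On sums of subsets of a set of integers. \emph{Combinatorica}, 8, 1988.
\bibitem[Begunov et~al.(2026)]{begunov2026} G.~Begunov, I.~Latypov, Y.~Dorn, and A.~Tyurin. Improved analysis of adaptive task allocation and non-stationary processing times. arXiv:2610.18265, 2026.
\bibitem[Bringmann(2024)]{bringmann2024} K.~Bringmann. Knapsack with small items in near-quadratic time. In \emph{STOC}, 2024.
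\bibitem[Chen et~al.(2024)]{chen2024} L.~Chen, J.~Lian, Y.~Mao, and G.~Zhang. Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results. In \emph{SODA}, 2024.
\bibitem[Chen et~al.(2016)]{chen2016} W.~Chen, Y.~Wang, Y.~Yuan, and Q.~Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. \emph{JMLR}, 17, 2016.
\bibitem[Conlon et~al.(2021)]{conlon2021} D.~Conlon, J.~Fox, and H.~T. Pham. Subset sums, completeness and colorings. arXiv:2104.14766, 2021.
\bibitem[Degenne and Perchet(2016)]{degenne2016} R.~Degenne and V.~Perchet. Combinatorial semi-bandit with known covariance. In \emph{NeurIPS}, 2016.
\bibitem[Eisenbrand and Weismantel(2020)]{eisenbrand2020} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms}, 16, 2020.
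\bibitem[Jin(2024)]{jin2024} C.~Jin. 0-1 knapsack in nearly quadratic time. In \emph{STOC}, 2024.
\bibitem[Kveton et~al.(2014)]{kveton2014} B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In \emph{UAI}, 2014.
\bibitem[Kveton et~al.(2015)]{kveton2015} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. In \emph{AISTATS}, 2015.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lev(2010)]{lev2010} V.~F. Lev. Consecutive integers in high-multiplicity sumsets. \emph{Acta Math. Hungar.}, 129, 2010.
\bibitem[Nathanson(1996)]{nathanson1996} M.~B. Nathanson. \emph{Additive Number Theory: Inverse Problems and the Geometry of Sumsets}. Springer, 1996.
\bibitem[Pawlewicz(2026)]{pawlewicz2026} J.~Pawlewicz. Multiple-choice knapsack with small items. arXiv:2611.15780, 2026.
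\bibitem[Polak et~al.(2021)]{polak2021} A.~Polak, L.~Rohwedder, and K.~W\c{e}grzycki. Knapsack and subset sum with small items. In \emph{ICALP}, 2021.
\bibitem[S\'ark\"ozy(1989)]{sarkozy1989} A.~S\'ark\"ozy. Finite addition theorems, I. \emph{J. Number Theory}, 32, 1989.
\bibitem[Szemer\'edi and Vu(2006)]{szemeredi2006} E.~Szemer\'edi and V.~Vu. Long arithmetic progressions in sumsets: Thresholds and bounds. \emph{J. Amer. Math. Soc.}, 19, 2006.
\bibitem[Wang and Chen(2017)]{wang2017} Q.~Wang and W.~Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In \emph{NeurIPS}, 2017.
\bibitem[Xu et~al.(2021)]{xu2021} L.~Xu, E.~Bondi, F.~Fang, A.~Perrault, K.~Wang, and M.~Tambe. Dual-mandate patrols: Multi-armed bandits for green security. In \emph{AAAI}, 2021.
\bibitem[Xu et~al.(2022)]{xu2022} L.~Xu, A.~Biswas, F.~Fang, and M.~Tambe. Ranked prioritization of groups in combinatorial bandit allocation. In \emph{IJCAI}, 2022. arXiv:2205.05659.
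\bibitem[Zhang and Combes(2024)]{zhang2024} R.~Zhang and R.~Combes. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. In \emph{NeurIPS}, 2024.
\bibitem[Zuo and Joe-Wong(2021)]{zuo2021} J.~Zuo and C.~Joe-Wong. Combinatorial multi-armed bandits for resource allocation. arXiv:2105.04373, 2021.
\end{thebibliography}

\appendix
\section{Full proofs}

\subsection{Notation}

For a vector $x$ and an index set $S$, write $x(S)=\sum_{i\in S}x_i$. For a real number $x$, let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For a finite nonempty $U\subset\Z$, let $\diam U=\max U-\min U$, and let $\hol U=\diam U+1-|U|$ be its number of holes. Sums of sets are Minkowski sums. We use the constants
\[
C_1=10^4,\qquad C_2=35(C_1+1),\qquad C_3=2C_2+1 .
\]

\subsection{Convergence of estimates}\label{app:reduce}

\lemReduce*

\begin{proof}
Call location $i$ \emph{bad} if $|\Gamma_i\hat\mu_t(i,j)-\rho_i(j)|>\rad_i(n_t(i,j))$ for some $j$ and some $t\le T$ with $n_t(i,j)\ge1$. The centered observations at successive pulls of one arm, continued by zeros after its last pull, are martingale differences with ranges of length at most $1$. By the Azuma--Hoeffding inequality, the deviation occurs for a given arm and a given number of pulls with probability at most $2T^{-3}$. So $i$ is bad with probability at most $2J/T^2$.

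Put $\xi_i=\Gamma_i\one\{i\text{ is bad}\}$, $b_i(0)=\Gamma_i$, and $b_i(n)=2\rad_i(n)$ for $n\ge1$. Then, always,
\begin{equation}\label{eq:sandwich}
\rho_i(j)-\xi_i\le\ucb_t(i,j)\le\rho_i(j)+b_i(n_t(i,j))+\xi_i .
\end{equation}
The upper bound follows from $\ucb_t\le\selfucb_t$. For bad $i$, the lower bound follows from $\ucb_t\ge0$. For other $i$, it follows from $\selfucb_t(i,k)\ge\rho_i(k)$ and $\rho_i(j)\le\rho_i(k)+L(j-k)^+$.

Let $o$ be the optimal action that the certificate provides for $a^t$, and let $I=\{i:a^t_i\ne o_i\}$. The choice of $a^t$ gives $\sum_{i\in I}\ucb_t(i,o_i)\le\sum_{i\in I}\ucb_t(i,a^t_i)$. By \eqref{eq:sandwich},
\[
\gap(a^t)\le\sum_{i\in I}\bigl(b_i(n_t(i,a_i^t))+2\xi_i\bigr).
\]
Doubling this and subtracting the certificate inequality yields
\[
\gap(a^t)\le\sum_{i=1}^N\bigl(2b_i(n_t(i,a_i^t))-g_{i,a_i^t}\bigr)^++4\sum_{i=1}^N\xi_i .
\]
Sum over $t$. Each arm appears at most once with each value of its counter. With $\gamma_i^2=24\Gamma_i^2\ln T$, arm $(i,j)$ therefore contributes at most
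\[
2\Gamma_i+\int_0^\infty\Bigl(\frac{\gamma_i}{\sqrt x}-g_{ij}\Bigr)^+dx=2\Gamma_i+\frac{\gamma_i^2}{g_{ij}} .
\]
Finally, $4T\,\E\xi_i\le8J\Gamma_i/T\le4J\Gamma_i$.
\end{proof}

\subsection{Progressions in sumsets}\label{app:ap}

We use Kneser's theorem \citep[Chapter~4]{nathanson1996}: if $A_1,\dots,A_n$ are nonempty subsets of a finite abelian group and $Q$ is the stabilizer of their sum, then
\begin{equation}\label{eq:kneser}
|A_1+\dots+A_n|\ge|Q|+\sum_{i=1}^n\bigl(|A_i+Q|-|Q|\bigr).
\end{equation}

\begin{lemma}\label{lem:ap}
Let $E_1,\dots,E_n\subset\Z$ each contain $0$ and have diameter at most $J$. If $\sum_i(|E_i|-1)\ge C_1J$, then $E_1+\dots+E_n$ contains $J+1$ consecutive multiples of some positive integer $q$.
\end{lemma}

\begin{proof}
Give a set $E$ the weight $w(E)=|E|-1$, and let $W\ge C_1J$ be the total weight. Every set contains $0$, so we may discard sets freely. First discard those equal to $\{0\}$.

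\emph{Removing divisors.} Start with $d=1$. Whenever there is a prime $p$ for which the remaining sets not contained in $pd\Z$ have total weight less than $W/(8\sqrt d)$, discard those sets and replace $d$ by $pd$. The discarded weight is less than $\frac W8\sum_{k\ge0}2^{-k/2}<W/2$. Some set therefore always remains, and it lies in $d\Z$. Hence $d\le J$, and the process stops at some $d=q$.

Divide the remaining sets by $q$. They now have diameter at most $H=J/q$ and total weight at least $W/2$. For each prime $p$, those not contained in $p\Z$ have weight at least $W/(8\sqrt q)$. It suffices to find $J+1$ consecutive integers in their sum.

\emph{Splitting.} Color the sets independently and uniformly with six colors. For $p=1$ or $p$ prime, let $Y_{k,p}$ be the total weight of the sets of color $k$ contained in $p\Z$. A set $E$ lies in $p\Z$ for at most $\gcd(E)$ values of $p$, and $w(E)\gcd(E)\le H$. Hence
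\[
\sum_{k,p}\operatorname{Var}Y_{k,p}\le\sum_Ew(E)^2\gcd(E)\le HW .
\]
We can thus fix a coloring in which every $Y_{k,p}$ is within $\sqrt{HW}\le W/(100\sqrt q)$ of its mean. For each color $k$ and prime $p$, the sets of color $k$ not contained in $p\Z$ then have weight
\begin{equation}\label{eq:primitive}
Y_{k,1}-Y_{k,p}\ge\frac W{\sqrt q}\Bigl(\frac1{48}-\frac1{50}\Bigr)\ge8H .
\end{equation}

\emph{Covering residues.} Let $U_k$ be the sum of the sets of color $k$. We claim that $U_k$ meets every residue class modulo every positive integer $\ell\le H$. Write bars for images in $\Z/\ell\Z$, and let $Q=d\Z/\ell\Z$, with $d\mid\ell$, be the stabilizer of $\bar U_k$. If $d=1$, the claim holds. Otherwise take a prime $p\mid d$. If $E\not\subset p\Z$, then $\bar E$ meets at least two cosets of $Q$. Also, a residue class modulo $\ell$ holds at most $H/\ell+1\le2H/\ell$ elements of $E$. So
\[
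|\bar E+Q|-|Q|\ge\frac{|\bar E|}2\ge\frac{\ell\,w(E)}{4H}.
\]
Now \eqref{eq:kneser} and \eqref{eq:primitive} give $|\bar U_k|\ge2\ell$, which is impossible.

\emph{Counting holes.} Suppose that a set $U$ meets every class modulo $\ell=\diam E$. Shifting the largest element of each class shows that $|U\cup(U+\ell)|\ge|U|+\ell$. Hence $|U+E|\ge|U|+\ell$, that is, $\hol(U+E)\le\hol U$. Adding a set also preserves the property of meeting all classes of a given modulus.

Number the colors so that $s_k=\diam U_k$ is nondecreasing, and let $s=\sum_ks_k\ge W/2$. Put $U=U_1+U_3+U_4$ and $V=U_2+U_5+U_6$. Adding the sets one at a time to $U_1$ and to $U_2$ gives
\[
h:=\hol U+\hol V\le s_1+s_2\le\min\{\diam U,\ \diam V,\ s/3\}.
\]
Translate $U$ and $V$ to have minimum $0$. An integer $x\in[h,s-h]$ has
\[
\min\{x,\ s-x,\ \diam U,\ \diam V\}+1>h
\]
representations as a sum of an integer in $[0,\diam U]$ and an integer in $[0,\diam V]$. Each hole spoils at most one of them, so $x\in U+V$. Since $s-2h\ge s/3\ge W/6\ge J$, the proof is complete.
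\end{proof}

\subsection{Rounding to an exact budget}

\begin{lemma}\label{lem:round}
For each $i$ in a finite set $I$, let $D_i\subset\{0,\dots,J-1\}$ contain two distinct points $u_i,v_i$. Let $r_i\ge0$ and $\ell_i$ be integers with $|u_i-v_i|\le\ell_i\le J$ such that
\begin{enumerate}
\item[(a)] $D_i\setminus\{v_i\}$ has at least $r_i$ points within distance $\ell_i$ of $v_i$;
\item[(b)] either $\ell_i\le2|u_i-v_i|$, or $D_i$ has both a point $\ge v_i+\ell_i$ and a point $\le v_i-\ell_i$.
\end{enumerate}
Suppose that $t=u(I)-v(I)$ satisfies $|t|\le2J$. Then there are $y\in\prod_iD_i$ and $S\subset I$ with
\[
y(I)=u(I),\qquad y_i=v_i\ \text{ for }i\notin S,\qquad r(S)\le C_2J .
\]
If the first alternative in (b) holds for every $i$, we can also ensure $|u(S)-v(S)|\le\max\{J,|t|\}$.
\end{lemma}

\begin{proof}
Translate each $D_i$ so that $v_i=0$. If $r(I)<C_1J$, take $y=u$ and $S=I$. Otherwise sort $I$ by decreasing $r_i/\ell_i$, and let $K$ be the shortest initial segment with $r(K)\ge C_1J$. Put $\Lambda=\ell(K)$. Since $r_i\le\min\{J,2\ell_i\}$, we have $r(K)\le(C_1+1)J$ and $\Lambda\ge2J\ge|t|$. By the sorting, $r(S)\le r(K)\ell(S)/\Lambda$ whenever $S\supset K$. It therefore suffices to achieve $S\supset K$ and $\ell(S)\le35\Lambda$. If $\ell(I)\le35\Lambda$, we again take $y=u$ and $S=I$. Assume that $\ell(I)>35\Lambda$.

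\emph{The progression.} Apply Lemma~\ref{lem:ap} to the sets $(D_i\cap[-\ell_i,\ell_i])-u_i$ for $i\in K$. We obtain a progression $P\subset[-\Lambda,\Lambda]\cap\sum_{i\in K}D_i$ with $J+1$ terms and step $q$, whose terms are congruent to $u(K)$ modulo $q$. In particular $qJ\le2\Lambda$.

\emph{Fixing the residue.} Among any $q$ integers, some nonempty subfamily has sum divisible by $q$. Hence every finite family of integers splits into \emph{blocks}, each with at most $q$ members and sum divisible by $q$, and a remainder with fewer than $q$ members. Let $R$ index such a remainder for $(u_i)_{i\in I\setminus K}$. Then $\ell(R)\le qJ\le2\Lambda$ and $u(K)+u(R)\equiv t\pmod q$. So
\[
P'=t-u(R)-P
\]
consists of $J+1$ consecutive multiples of $q$ and lies in $[-4\Lambda,4\Lambda]$.

\emph{Reaching the progression.} Let $I'=I\setminus(K\cup R)$, so that $\ell(I')>32\Lambda$ and $|u(I')|\le4\Lambda$. We find $Z\subset I'$ and points $b_i\in D_i$ with $b(Z)\in P'$ and $\ell(Z)\le8\Lambda$. If $0\in P'$, take $Z=\emptyset$. Otherwise, by symmetry, assume that $P'\subset(0,4\Lambda]$.

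For $i\in I'$, set $b_i=u_i^+$ if $\ell_i\le2|u_i|$, and otherwise choose $b_i\in D_i$ with $b_i\ge\ell_i$. In both cases $b_i\ge u_i^+$. If $b_i>0$ then $\ell_i\le2b_i$, and if $b_i=0$ then $\ell_i\le2u_i^-$. Since $\sum_{i\in I'}u_i^-\le b(I')+4\Lambda$, we get
\[
32\Lambda<\ell(I')\le4b(I')+8\Lambda,
\]
so $b(I')>6\Lambda$. Split the positive $b_i$ into blocks and a remainder. The remainder sums to at most $qJ\le2\Lambda$, so the blocks together sum to more than $4\Lambda$. Each block sum is a multiple of $q$ in $(0,qJ]$. When we add blocks one at a time, the first running total that is at least $\min P'$ therefore lies in $P'$. Let $Z$ be the set of indices used. Then $\ell(Z)\le2b(Z)\le8\Lambda$.

Set $y=u$ on $R$, $y=b$ on $Z$, and $y=0$ on $I'\setminus Z$. On $K$, choose $y$ with sum $t-u(R)-b(Z)\in P$. Then $y(I)=t$, and $S=K\cup R\cup Z$ has $\ell(S)\le11\Lambda$.

\emph{The last assertion.} While $|u(S)|>\max\{J,|t|\}$, the number $u(I\setminus S)=t-u(S)$ has sign opposite to $u(S)$. Add to $S$ an index whose $u_i$ has that opposite sign. The sign of $u(S)$ does not change, so the added indices have $\sum|u_i|\le11\Lambda$, and hence $\sum\ell_i\le22\Lambda$. The final set has $\ell(S)\le33\Lambda$.
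\end{proof}

\subsection{The certificate}\label{app:cert}

\thmCert*

\begin{proof}
\emph{Step 0: exact budgets and costs.} Add $N$ dummy locations with levels $0,\dots,J-1$ and $\rho_i=0$. Call a vector of levels on the $2N$ locations \emph{exact} if its sum is $B$. Every action extends to an exact vector, and every exact vector restricts to an action with the same objective value. We may thus work with exact vectors, whose gaps are $0$ or at least $\Delta$.

The function $\nu\mapsto\nu B+\sum_i\max_j(\rho_i(j)-\nu j)$ is convex, piecewise linear and bounded below by the optimal value. Let $\nu$ minimize it, and consider at each location the maximizers of $\rho_i(j)-\nu j$. The one-sided derivatives at $\nu$ show that the smallest maximizers sum to at most $B$ and the largest sum to at least $B$. Switching from smallest to largest one location at a time, we find maximizers $z_i$ with $|\sum_iz_i-B|\le J$. Define the costs
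\[
c_i(j)=\bigl(\rho_i(z_i)-\nu z_i\bigr)-\bigl(\rho_i(j)-\nu j\bigr)\ge0,\qquad c(a)=\sum_ic_i(a_i).
\]
If $a$ is exact and $o$ is exact and optimal, then $\gap(a)=c(a)-c(o)$.

\medskip
\emph{Step 1: weights.} Put $\eta=\Delta/(2C_3J)$. At location $i$, call level $j$ \emph{$r$-cheap} if $c_i(j)\le\eta r$. Call it \emph{$r$-replaceable} if both of the following hold:
\begin{enumerate}
\item[(i)] $j=z_i$, or at least $r$ levels $k\ne z_i$ satisfy $|k-z_i|\le2|j-z_i|$ and $c_i(k)\le c_i(j)$;
\item[(ii)] $j$ is not $r$-cheap, or at least $r$ levels below $j$ and at least $r$ levels above $j$ are $r$-cheap.
\end{enumerate}
Let $w_i(j)$ be the largest $r\in\{2,4,8,\dots\}$ for which $j$ is $r$-replaceable, and let $w_i(j)=1$ if there is none. Then $1\le w_i(j)\le J$. Condition (i) always holds with $r=w_i(j)$, because for $r=1$ we can take $k=j$.

We count the levels that are not $r$-replaceable, for a power of two $r\in[2,2J]$. At most $2r$ levels fail (ii), and fewer than $2r$ have $|j-z_i|<r$. The levels with $|j-z_i|\ge r$ lie in at most $\log_2(2J/r)$ shells of the form $2^s\le|j-z_i|<2^{s+1}$. Among any $r$ levels of one shell, the costliest satisfies (i), so fewer than $r$ levels per shell fail (i). The count is thus at most $r(4+\log_2(2J/r))$. Choosing $r\in(x,2x]$ gives
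\begin{equation}\label{eq:count}
\#\{j:w_i(j)\le x\}\le2x\bigl(5+\log_2(J/x)\bigr)\qquad(1\le x\le J).
\end{equation}

Now fix an exact $a$ with $\gap(a)\ge\Delta$, and abbreviate $w_i=w_i(a_i)$. Let $d(y)=\sum_{i:y_i\ne a_i}w_i$, and let $o$ minimize $d$ among exact optimal vectors. Steps 2 and 3 prove that
\begin{equation}\label{eq:distance}
d(o)\le6C_3J\,\frac{\gap(a)}{\Delta}.
\end{equation}

\medskip
\emph{Step 2: a vector of small cost near $a$.} Apply Lemma~\ref{lem:round} on $\{i:a_i\ne z_i\}$ with
\[
u=a,\quad v=z,\quad D_i=\{k:c_i(k)\le c_i(a_i)\},\quad r_i=w_i,\quad \ell_i=\min\{J,2|a_i-z_i|\}.
\]
Hypothesis (a) follows from (i), the first alternative of (b) always holds, and $|t|\le J$. Extend the resulting $y$ by $a_i=z_i$ at the other locations. Then $y$ is exact and equals $z$ outside a set $S$ with
\[
w(S)\le C_2J,\qquad|a(S)-z(S)|\le J .
\]
Let $\bar a$ equal $z$ on $S$ and $a$ elsewhere. Since $c_i(y_i)\le c_i(a_i)$ on $S$ and $c(y)\ge c(o)$,
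\begin{equation}\label{eq:abar}
c(\bar a)=\sum_{i\notin S}c_i(a_i)\le c(a)-c(y)\le\gap(a),\qquad\Bigl|\sum_i\bar a_i-B\Bigr|\le J .
\end{equation}

\medskip
\emph{Step 3: moving $o$ toward $\bar a$.} Let $E=\{i\notin S:c_i(a_i)>\eta w_i\}$. By \eqref{eq:abar}, $w(E)\le\gap(a)/\eta$. Let $I=\{i:o_i\ne\bar a_i\}$. For $i\in I$, now put $r_i=0$ if $i\in S\cup E$ and $r_i=w_i$ otherwise. Then
\begin{equation}\label{eq:split}
d(o)\le w(S)+w(E)+r(I).
\end{equation}

The numbers $o_i-\bar a_i$ for $i\in I$, and also their total, lie in $[-J,J]$. Order $I$ so that all prefix sums lie in $[-J,J]$. To do so, take a negative term when the current sum is nonnegative and a positive term otherwise. Once this is impossible, the remaining terms have one sign and the sums move monotonically to the total. Cut this ordering greedily into consecutive \emph{segments} $F$ with
\[
2C_2J<r(F)\le C_3J,
\]
leaving a final part whose $r$-weight is at most $2C_2J$. Each segment has $|o(F)-\bar a(F)|\le2J$. We claim that each segment satisfies
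\begin{equation}\label{eq:segment}
\sum_{i\in F}c_i(\bar a_i)\ge\Delta/2 .
\end{equation}

To see this, apply Lemma~\ref{lem:round} on $F$ with $u=o$, $v=\bar a$, the weights $r_i$, and the following sets.
\begin{itemize}
\item If $r_i\le1$, take $D_i=\{o_i,\bar a_i\}$ and $\ell_i=|o_i-\bar a_i|$. Both hypotheses are immediate.
\item If $r_i\ge2$, then $\bar a_i=a_i$ is $r_i$-cheap and $r_i$-replaceable. Let $D_i$ consist of $o_i$ and all $r_i$-cheap levels. By (ii), there are at least $r_i$ such levels on each side of $a_i$. Let $s_i$ be the smaller of the distances from $a_i$ to the $r_i$-th of them on the left and to the $r_i$-th on the right, and take $\ell_i=\max\{s_i,|o_i-a_i|\}$. Then (a) holds. The first alternative of (b) holds if $\ell_i=|o_i-a_i|$, and the second holds if $\ell_i=s_i$.
\end{itemize}
Extend the resulting vector by $o$ outside $F$, and call it $y'$. It is exact, and it equals $\bar a$ on $F\setminus S'$ for some $S'$ with $r(S')\le C_2J$.

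At each $i\in F\setminus S'$ with $r_i>0$ we have $y'_i=a_i\ne o_i$, and these locations have total weight more than $C_2J$. Conversely, if $o_i=a_i\ne y'_i$, then $i\in I$, so $\bar a_i\ne a_i$ and $i\in S$. Those locations have total weight at most $C_2J$. Hence $d(y')<d(o)$, and so $y'$ is not optimal. By the choice of $D_i$ and the nonnegativity of costs, $c_i(y'_i)\le c_i(o_i)+c_i(\bar a_i)+\eta r_i$ on $F$. Therefore
\[
\Delta\le c(y')-c(o)\le\sum_{i\in F}c_i(\bar a_i)+\eta C_3J=\sum_{i\in F}c_i(\bar a_i)+\frac\Delta2,
\]
which proves \eqref{eq:segment}.

By \eqref{eq:abar} and \eqref{eq:segment}, there are at most $2\gap(a)/\Delta$ segments. Substituting in \eqref{eq:split},
\[
d(o)\le C_2J+2C_3J\frac{\gap(a)}\Delta+\Bigl(2C_3J\frac{\gap(a)}\Delta+2C_2J\Bigr).
\]
Since $\gap(a)\ge\Delta$ and $3C_2\le2C_3$, this gives \eqref{eq:distance}.

\medskip
\emph{Step 4: the charges.} For the original locations, define
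\[
\tilde w_i(j)=\max\{w_i(j),J/M\},\qquad g_{ij}=\frac{\Delta\,\tilde w_i(j)}{(6C_3+1)J}.
\]
These numbers do not depend on $a$. If $M=J$ then $\tilde w=w$, and if $M=N$ then $\tilde w\le w+J/N$. In both cases \eqref{eq:distance} gives
\[
\sum_{i\le N:\,a_i\ne o_i}\tilde w_i(a_i)\le d(o)+J\le(6C_3+1)J\,\frac{\gap(a)}\Delta .
\]
For optimal $a$ we take $o=a$. So $g$ is a certificate. Finally, writing $1/\tilde w=1/J+\int_{\tilde w}^Jx^{-2}dx$ and using \eqref{eq:count},
\[
\sum_j\frac1{\tilde w_i(j)}\le1+\int_{J/M}^J\frac{\#\{j:w_i(j)\le x\}}{x^2}\,dx\le1+2(5+\log_2M)\ln M=O(\ln^2(2M)).\qedhere
\]
\end{proof}

\subsection{Lower bounds}\label{app:lower}

\thmLower*

\begin{proof}
We use the standard change of measure. Let $P,P'$ be the laws of the history under two instances that have no optimal action in common. The Bretagnolle--Huber inequality \citep[Theorem~14.2]{lattimore2020} states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$. Let $A$ be the event that at most $T/2$ rounds use an action that is optimal in the first instance. For a consistent algorithm both probabilities are $o(T^{\alpha-1})$ for every $\alpha>0$. Hence
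\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|P')\ge(1-o(1))\ln T .
\end{equation}
By the chain rule, the left side is the expected sum of the divergences of the individual rounds. The divergence between Bernoulli laws with means $x,x'\in[1/4,3/4]$ is at most $\frac{16}3(x-x')^2$.

\medskip
(a) Let $j^\star=\lfloor(J-1)/2\rfloor$, $B=Nj^\star$, and
\[
\rho_i(j)=\frac{\Gamma_i}4+2\Delta j+\frac\Delta2\one\{j=j^\star\},
\]
with independent Bernoulli outcomes of mean $\rho_i(j)/\Gamma_i$. Then
\[
\gap(a)=2\Delta\Bigl(B-\sum_ia_i\Bigr)+\frac\Delta2\,\#\{i:a_i\ne j^\star\}.
\]
The unique optimum is $(j^\star,\dots,j^\star)$, and the smallest positive gap is $\Delta$.

For a location $i$ and a level $j\in\{0,\dots,2j^\star\}\setminus\{j^\star\}$, form a second instance by raising $\rho_i(j)$ by $3\Delta/2$. In both instances all increments of $\rho$ lie in $[0,4\Delta]$. By the condition on $\Delta$, the means are nondecreasing, $L$-Lipschitz and in $[1/4,3/4]$. In the second instance, the old optimum is improved by moving location $i$ to $j$ and another location to $2j^\star-j$.

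A round contributes divergence only if it pulls $(i,j)$, and then at most $12\Delta^2/\Gamma_i^2$. By \eqref{eq:kl}, this arm is pulled at least $(1-o(1))\Gamma_i^2\ln T/(12\Delta^2)$ times in expectation in the first instance. Each pull adds $\Delta/2$ to the gap. Summing over $i$ and over the $2j^\star\ge J/2$ values of $j$ proves (a).

\medskip
(b) Let $m=J/2$ and $B=3N^{m+1}$. The levels are $N^k$ (\emph{small}) and $B-(N-1)N^k$ (\emph{large}) for $k\in[m]$. Two large levels exceed the budget, and $N$ small levels do not exhaust it. By uniqueness of base-$N$ expansions, $N-1$ small levels sum to $(N-1)N^k$ only if they all equal $N^k$. An action that spends exactly $B$ therefore has a \emph{type} $k$: it uses the level $N^k$ at $N-1$ locations and $B-(N-1)N^k$ at the remaining one.

Let $\kappa=\min\{L/2,1/(4B)\}$, $0<\Delta\le\kappa/(4N)$ and $\varepsilon=\Delta/(N-1)$. Give every location the mean
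\[
\mu(\psi)=\tfrac14+\kappa\psi+\varepsilon\one\{\psi=N\}.
\]
In each round, draw one independent Bernoulli variable of mean $\mu(\psi)$ for each level $\psi$, and let all locations with effort $\psi$ observe it. Actions of type $1$ are optimal, and actions of any other type have gap $\Delta$. An action that leaves budget unspent has gap at least $\kappa-\varepsilon\ge N\Delta$. In every case,
\begin{equation}\label{eq:types}
\gap(a)\ge\Delta\cdot\#\{k\ge2:a\text{ uses the level }N^k\}.
\end{equation}

For $2\le k\le m$, form a second instance by raising $\mu(N^k)$ by $2\varepsilon$. Distinct levels differ by at least $1$ and $2\varepsilon\le\kappa$, so both instances have nondecreasing $L$-Lipschitz means in $[1/4,3/4]$. In the second instance, type $k$ is strictly better than type $1$. A round contributes divergence only if it uses the level $N^k$, and then at most $64\varepsilon^2/3$. By \eqref{eq:kl} and \eqref{eq:types},
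\[
\liminf_{T\to\infty}\frac{\Reg_T}{\ln T}\ge(m-1)\frac{3(N-1)^2}{64\Delta}\ge\frac{3N^2J}{1024\Delta}\ge\frac{N^2J}{400\Delta}.\qedhere
\]
\end{proof}

\end{document}
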